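# OPTIMAL LOWER BOUNDS FOR WAVELET ESTIMATION FROM FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

Abstract:

- Chesneau, Kachour and Maillot showed that hard thresholding in Goh's wavelet bases estimates a bounded density at the rate $(\ln n/n)^\theta$, $0<\theta<1$, over the intersection of a Besov space and a weak Besov space. They asked for the optimal lower bounds and whether the logarithm can be removed. We answer both questions for those of their bases that are defined on a probability space, start with the constant function and have dyadic level sizes. Their rate is minimax for all these bases if and only if $\theta>1/2$. For $\theta\le 1/2$, the best lower bound valid for all of them is $n^{-1/2}$. For wavelets built on a uniformly bounded orthonormal system, we find all the minimax rates of the form $n^{-a}(\ln n)^b$ and realize each on Wiener space. In the latter examples an adaptive estimator attains the minimax rate, while no term-by-term or block thresholding of the wavelet coefficients improves on $n^{-\theta}$. The same results hold for Gaussian regression with a known design density bounded away from zero and infinity.

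Key-Words:

- *functional data; density estimation; nonparametric regression; wavelets; minimax lower bounds; Walsh functions.*

AMS Subject Classification:

- 62G07, 62G08, 62C20, 42C10.

## 1. INTRODUCTION

When the observations are curves, the sample space carries no Lebesgue measure, and the translations and dilations that generate classical wavelets are not available. Estimators have therefore been built from kernels (see [8]) or from abstract orthogonal series (see [5]). Goh [9] showed how to turn an orthonormal system into a wavelet basis by grouping its elements into levels and rotating each level. Prakasa Rao [15] used these bases for linear density estimation.

Chesneau, Kachour and Maillot [3] then carried the hard thresholding rule of [7] over to this setting. They considered bounded functions in $\mathcal B^{\theta/2}_\infty(H)\cap\mathcal W^{2(1-\theta)}(H)$, an intersection that comes from maxiset theory (see [4] and [10]). They obtained the rate $(\ln n/n)^\theta$ for densities and $((\ln n)^2/n)^\theta$ for regression. They left open the optimal lower bounds, and suggested that the block thresholding of [2] might remove the logarithm.

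For Gaussian sequences, the logarithmic price of sparsity is well understood (see [6]). For compactly supported wavelets on the line, Reynaud-Bouret and Rivoirard [16] showed in a Poisson model that it is unavoidable over intersections of this type. A general basis raises a further difficulty: the functions used in a lower bound must stay bounded, and their coefficients do not tell us whether they do. The usual remedy is localization, as in [7] or, for orthogonal polynomials, in [12]. Another is to assume that the whole coefficient class is uniformly bounded, as Zhang [21] does when applying the entropy method of [20] to a related class in an arbitrary basis. The assumptions of [3] provide neither.

We show that this difficulty changes the answer. For the admissible bases of Section 2, the extreme minimax rates are as follows, and every entry is attained on Wiener space.

| | $\theta<1/2$ | $\theta=1/2$ | $\theta>1/2$ |
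|---|---|---|---|
| Slowest | $(\ln n/n)^\theta$ | $(\ln n/n)^{1/2}$ | $(\ln n/n)^\theta$ |
| Fastest, uniformly bounded systems | $(\ln n/n)^{1/2}$ | $n^{-1/2}$ | $(\ln n/n)^\theta$ |
| Fastest, all admissible bases | $n^{-1/2}$ | $n^{-1/2}$ | $(\ln n/n)^\theta$ |

Every rate $n^{-a}(\ln n)^b$ between the first two rows is obtained by regrouping a single system, the Walsh functions. For these bases the density bound of [3] is sharp for hard thresholding, which can therefore miss the minimax rate by a power of $n$. We also find how the threshold $1/2$ decreases with the complexity of the levels. In particular, for bases on a finite-dimensional cube with polynomially growing Lipschitz constants, $(\ln n/n)^\theta$ is the minimax rate for every $\theta$. We are not aware of an earlier determination of these ranges.

The tools are classical. We use Riesz products as in the theory of Sidon sets [18, Section 5.7], and the rate $(\ln n/n)^{1/2}$ is the one known from convex aggregation [19]. The estimator selects among finite nets, following [1]. At $\theta=1/2$ we apply Maurey's empirical method [14] in an auxiliary norm, an idea used for Fourier matrices in [17].

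Section 2 presents the bases and the function classes. Sections 3 and 4 state the results for density estimation and for regression. Section 5 contains the proofs.

## 2. WAVELET BASES AND DECOMPOSITION SPACES

We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for all large $n$, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$. We set $[m]=\{1,\dots,m\}$.

### 2.1. Admissible bases

Let $\nu$ be a Borel probability measure on a complete separable metric space $S$. Let $H$ be the real space $\mathbb L_2(\nu)$, with norm $\|\cdot\|$, and let $\mathcal E=\{e_j\}$ be an orthonormal basis of everywhere defined functions. Take finite sets $\mathcal I_0\subset\mathcal I_1\subset\cdots$ exhausting the indices, and put
$$\mathcal J_k=\mathcal I_{k+1}\setminus\mathcal I_k,\qquad W_k=\operatorname{span}\{e_j;\ j\in\mathcal J_k\}.$$

The construction of [9] requires nodes $\zeta_{k,\ell},\eta_{k,\ell}\in S$ such that the matrices
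$$(e_j(\zeta_{k,\ell}))_{j,\ell\in\mathcal I_k},\qquad (e_j(\eta_{k,\ell}))_{j,\ell\in\mathcal J_k}\tag{2.1}$$
both have nonzero orthogonal columns, or both have nonzero orthogonal rows. Normalizing these columns or rows turns the second matrix into an orthogonal matrix $O_k$. The wavelets $\psi_{k,\ell}=\sum_{j\in\mathcal J_k}O_k(j,\ell)e_j$ form an orthonormal basis of $W_k$.

We call the resulting basis *admissible* if $\mathcal I_0=\{0\}$, $e_0=1$ almost everywhere, $|\mathcal J_k|\asymp2^k$, and
$$\sup_{x\in S}\sum_{j\in\mathcal J_k}e_j(x)^2\le C|\mathcal J_k|,\qquad k\ge0.\tag{2.2}$$
This is assumption (2.3) of [3]. Their assumption (2.2) holds automatically, because the columns of an orthogonal matrix have norm one. We shall also consider two further conditions.

**(U)** The system is uniformly bounded: $\sup_j\sup_x|e_j(x)|<\infty$.

**(C$_\delta$)** For every $k$, the vectors $(e_j(x))_{j\in\mathcal J_k}$, $x\in S$, lie in the convex hull of at most $\exp(C2^{\delta k})$ vectors of Euclidean norm at most $C2^{k/2}$. Here $0<\delta\le1$.

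As noted in [3], all the examples of [9] satisfy (U). Every admissible basis satisfies (C$_1$). Indeed, the unit sphere of $\mathbb R^N$ has a $1/2$-net of at most $5^N$ points, and twice the convex hull of this net contains the unit ball.

Smaller values of $\delta$ arise when a level uses few coordinates of the curve. Suppose that the functions of level $k$ depend on $d_k$ coordinates in $[0,1]$, with Lipschitz constants at most $2^{C(k+1)}$ for the maximum norm. The set of vectors in (C$_\delta$) then has a $1$-net of at most $\exp(C(k+1)d_k)$ points. The unit ball of $\mathbb R^N$ lies in the convex hull of the coordinate vectors multiplied by $\pm\sqrt N$. Hence (C$_\delta$) holds whenever $kd_k\lesssim2^{\delta k}$. In fixed dimension it holds for all $\delta>0$.

### 2.2. Decomposition spaces

Fix $L>1$. For $\theta\in(0,1)$, set
$$r=2(1-\theta),\qquad s=\theta/r,\qquad\text{so that}\quad\theta=\frac{2s}{2s+1}.$$
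For $R>0$, let $\mathcal F_\theta(R)$ be the set of $f\in H$ with $\|f\|_\infty\le L$ whose coefficients $\beta_{k,\ell}=\langle f,\psi_{k,\ell}\rangle$ satisfy
$$\sum_{k\ge m}\sum_\ell\beta_{k,\ell}^2\le R^22^{-m\theta},\qquad \#\{(k,\ell);\ |\beta_{k,\ell}|\ge t\}\le(R/t)^r\tag{2.3}$$
for all $m\ge0$ and $t>0$. These inequalities define a ball of the space $\mathcal B^{\theta/2}_\infty(H)\cap\mathcal W^{2(1-\theta)}(H)$ of [3]. They imply $|\beta_{k,\ell}|\le R$, so $\mathcal F_\theta(R)$ decreases as $\theta$ increases.

### 2.3. A family of bases on Wiener space

Let $\nu$ be the Wiener measure on $S=C_0([0,1])$. The normalized Schauder coefficients $\xi_1,\xi_2,\dots$ of a path are independent standard Gaussian variables generating the Borel $\sigma$-algebra. Let $\Phi$ be their distribution function. List all the binary digits of all the $\Phi(\xi_j)$ in one sequence, coded as signs $\sigma_1,\sigma_2,\dots$. These signs are independent and uniform. The Walsh functions
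$$w_A=\prod_{j\in A}\sigma_j,\qquad A\subset\{1,2,\dots\}\text{ finite},$$
form an orthonormal basis of $H$ satisfying (U).

Take parameters $0<\gamma<1$ and $\tau\in\mathbb R$, or $\gamma=1$ and $\tau\le1$. Put $\tau'=\tau$ in the first case and $\tau'=\tau-1$ in the second. Let $\mu(k)=\gamma k+\tau'\log_2(k+1)$, and let $k_*\ge0$ be the first integer from which all increments of $\mu$ lie in $[0,1]$. Define $m_k=0$ for $k\le k_*$ and $m_k=\lfloor\mu(k)-\mu(k_*)\rfloor$ afterwards. Then
$$m_{k+1}-m_k\in\{0,1\},\qquad m_k\le k,\qquad D_k:=2^{m_k}\asymp2^{\gamma k}(k+1)^{\tau'}.\tag{2.4}$$
Call the level $k$ *active* if $m_{k+1}=m_k+1$. Since $\gamma>0$, the gaps between active levels are bounded. Set
$$p_k=2^k-D_k+m_k,\qquad \mathcal I_k=\{A;\ A\subset[m_k]\}\cup\{\{j\};\ m_k<j\le p_k\}.$$
Thus we allow all interactions among the first $m_k$ signs, and main effects of the first $p_k$ signs. These sets increase and exhaust the indices, and $|\mathcal I_k|=|\mathcal J_k|=2^k$. The set $\mathcal J_k$ consists of the singletons $\{j\}$ with $p_k<j\le p_{k+1}$ and, if $k$ is active, the sets $A\cup\{m_k+1\}$ with $\emptyset\ne A\subset[m_k]$.

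We index the nodes by $u\in\{-1,1\}^k$ and write $u_B=\prod_{i\in B}u_i$. Each node is any path with finitely many prescribed signs. Such paths form a set of positive measure.

- For $\zeta_{k,u}$, prescribe $\sigma_i=u_i$ for $i\le m_k$, and $\sigma_j=u_{B(j)}$ for $m_k<j\le p_k$. Here $B(j)$ runs once through the subsets of $[k]$ not contained in $[m_k]$.
- For $\eta_{k,u}$, fix a bijection $\pi_k$ from $\mathcal J_k$ onto the subsets of $[k]$. If $k$ is active, require $\pi_k(A\cup\{m_k+1\})=A$ for $\emptyset\ne A\subset[m_k]$. Prescribe $\sigma_j=u_{\pi_k(\{j\})}$ for $p_k<j\le p_{k+1}$. If $k$ is active, also prescribe $\sigma_i=u_i$ for $i\le m_k$, and $\sigma_{m_k+1}=1$.

The last prescriptions overlap only if $m_k=k$. In that case $\pi_k(\{k+1\})=\emptyset$, so they agree.

Up to the order of their rows, both matrices (2.1) equal the Hadamard matrix $(u_B)_{B,u}$. We obtain an admissible basis $\mathcal B_{\gamma,\tau}$, with
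$$\psi_{k,u}=2^{-k/2}\sum_{A\in\mathcal J_k}w_A(\eta_{k,u})\,w_A=2^{-k/2}\sum_{A\in\mathcal J_k}u_{\pi_k(A)}\,w_A.\tag{2.5}$$
The basis $\mathcal B_{1,1}$ is the Haar system in the signs $\sigma_j$.

## 3. DENSITY ESTIMATION FOR FUNCTIONAL DATA

### 3.1. Problem statement

We observe independent $S$-valued variables $X_1,\dots,X_n$ with density $f$ with respect to $\nu$. The basis and $L$ are known. We study the minimax risk
$$\mathcal R_n=\inf_{\check f}\sup_fE(\|\check f-f\|^2),$$
where the infimum is over all estimators. Throughout this section, $\sup_f$ is over the densities in $\mathcal F_\theta(R)$. The parameters $\theta\in(0,1)$ and $R>0$ are arbitrary and fixed. Constants may depend on them, on $L$ and on the basis.

### 3.2. Estimator

Let $1\le R'\le q\le n$ be integers. Consider those $\theta$ for which every subset of $\mathcal F_\theta(R')$ with mutual distances larger than $\sqrt{q/n}$ has at most $e^q$ elements. The corresponding classes are nested, so their union has the same property. Let $\mathcal N_{q,R'}$ be a maximal subset of this union with such mutual distances. It is empty if no $\theta$ qualifies. Put
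$$\mathcal N_q=\{0\}\cup\bigcup_{R'\le q}\mathcal N_{q,R'},\qquad\text{so that}\quad|\mathcal N_q|\le e^{2q}.$$

Write $V_i(h)=h(X_i)$. We define $(\tilde q,\tilde f)$ as a minimizer of
$$\|h\|^2-\frac2n\sum_{i=1}^nV_i(h)+\frac{3\kappa q}{n}\tag{3.1}$$
over $1\le q\le n$ and $h\in\mathcal N_q$, where $\kappa$ is a large constant depending only on $L$. The estimator $\tilde f$ uses neither $\theta$ nor $R$. We make no claim about its computational cost.

### 3.3. Results

The first theorem determines when the rate of [3] is optimal for a whole class of bases.

**Theorem 3.1.** *Consider the model of Subsection 3.1, and let $0<\delta\le1$.*

**(i)** *For every admissible basis, $\sup_fE(\|\tilde f-f\|^2)\lesssim(\ln n/n)^\theta$.*

**(ii)** *For every admissible basis satisfying* (C$_\delta$),
$$\mathcal R_n\asymp\left(\frac{\ln n}{n}\right)^\theta\ \text{ if }\theta>\frac{\delta}{1+\delta},\qquad\mathcal R_n\gtrsim n^{-\delta/(1+\delta)}\ \text{ if }\theta\le\frac{\delta}{1+\delta}.$$

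**(iii)** *There is an admissible basis on Wiener space, satisfying* (C$_\delta$), *for which $\mathcal R_n\asymp n^{-\delta/(1+\delta)}$ for all $\theta\le\delta/(1+\delta)$.*

The choice $\delta=1$ covers all admissible bases. Thus, for $\theta>1/2$, the logarithm cannot be removed in any of them. For $\theta\le1/2$, the best common lower bound is $n^{-1/2}$.

We next turn to uniformly bounded systems. Define
$$\varphi_n=\begin{cases}(\ln n/n)^{1/2}&\text{if }\theta<1/2,\\ n^{-1/2}&\text{if }\theta=1/2,\\ (\ln n/n)^\theta&\text{if }\theta>1/2.\end{cases}$$

**Theorem 3.2.** *Consider the model of Subsection 3.1.*

**(i)** *For every admissible basis satisfying* (U), *$\mathcal R_n\gtrsim\varphi_n$.*

**(ii)** *For the basis $\mathcal B_{\gamma,\tau}$,*
$$\mathcal R_n\asymp\sup_fE(\|\tilde f-f\|^2)\asymp\varphi_n+\left(\frac{(\ln n)^\tau}{n}\right)^{2s/(2s+\gamma)}.$$

The logarithm in $\varphi_n$ disappears at the single value $\theta=1/2$. In $\mathcal B_{\gamma,\tau}$, boundedness forces the main effects to be summable, while (2.3) with $r=1$ asks for comparable sparsity after a Hadamard transform. The two constraints together leave much less entropy than either one alone.

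**Corollary 3.1.** *Let $a,b\in\mathbb R$. There is an admissible basis satisfying* (U) *with $\mathcal R_n\asymp n^{-a}(\ln n)^b$ if and only if*
$$\varphi_n\lesssim n^{-a}(\ln n)^b\lesssim(\ln n/n)^\theta.$$
*In that case one can take $\mathcal B_{\gamma,\tau}$ with $\gamma=2s(1-a)/a$ and $\tau=b/a$.*

Finally, thresholding cannot achieve the polynomial improvements. Let $\hat\beta_{k,u}=n^{-1}\sum_iV_i(\psi_{k,u})$. Call an estimator $\check f$ *sign-preserving* if $\langle\check f,\psi_{k,u}\rangle\hat\beta_{k,u}\ge0$ for all $k$ and $u$. This includes hard, soft and block thresholding, with arbitrary data-driven thresholds and blocks.

**Theorem 3.3.** *Consider the model of Subsection 3.1 with the basis $\mathcal B_{\gamma,\tau}$. There is a density $f\in\mathcal F_\theta(R)$, independent of $n$, at which every sign-preserving estimator satisfies*
$$E(\|\check f-f\|^2)\gtrsim n^{-\theta}.$$
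*At the same $f$, hard thresholding at $\kappa'\sqrt{\ln n/n}$, with any fixed $\kappa'>0$ and any highest level, has risk $\gtrsim(\ln n/n)^\theta$.*

For instance, take $\theta=\gamma=1/10$ and $\tau=0$. The estimator of [3] then has the exact rate $(\ln n/n)^{1/10}$ at this density, while $\tilde f$ attains $(\ln n/n)^{1/2}$ over the whole class.

## 4. REGRESSION ESTIMATION FOR FUNCTIONAL DATA

### 4.1. Problem statement

We now observe $n$ independent copies of $(X,Y)$, where
$$Y=f(X)+\epsilon$$
and $\epsilon\sim\mathcal N(0,1)$ is independent of $X$. The variable $X$ has a known density $g$ with respect to $\nu$, and $0<c_g\le g\le C_g<\infty$. Suprema over $f$, including the one defining $\mathcal R_n$, are now over all of $\mathcal F_\theta(R)$. We define $\tilde f$ and $\hat\beta_{k,u}$ as before, with
$$V_i(h)=\frac{Y_i\,h(X_i)}{g(X_i)}$$
and with $\kappa$ depending on $L$ and $c_g$.

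### 4.2. Results

**Theorem 4.1.** *Theorems 3.1, 3.2 and 3.3 and Corollary 3.1 hold in the model of Subsection 4.1. The upper bounds do not require $g\le C_g$.*

In particular, the regression rate $((\ln n)^2/n)^\theta$ of [3] can be improved to $(\ln n/n)^\theta$ for every admissible basis.

## CONCLUSION AND PERSPECTIVES

For admissible bases and $\theta>1/2$, the density result of [3] is optimal, including its logarithm. For $\theta\le1/2$, the minimax rate depends on the basis, and its extreme values are $n^{-1/2}$ and $(\ln n/n)^\theta$. Natural further questions are

- whether the rates of Theorem 3.2 can be attained adaptively in polynomial time,
- what happens when $\nu$ is infinite, or when the level sizes grow faster than geometrically.

## 5. PROOFS

We treat the two models together, so the arguments below also prove Theorem 4.1. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, on the level, on the accuracy $\rho$, or on $f\in\mathcal F_\theta(R)$.

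We begin with one tool for upper bounds and one for lower bounds. In both, $\rho=\rho_n$ satisfies $\rho\to0$ and $n\rho\to\infty$. For upper bounds we may increase $R$ to an integer.

**Proposition 5.1.** *Let $R$ be an integer. Suppose that, for large $n$, $\mathcal F_\theta(R)$ can be partitioned into at most $\exp(Cn\rho)$ sets of diameter at most $C\sqrt\rho$. Then $\sup_fE(\|\tilde f-f\|^2)\lesssim\rho$.*

**Proof:** In both models $E(V_1(h))=\langle f,h\rangle$. For $\|h\|_\infty\le2L$ we have
$$E\big(V_1(h)^2e^{|V_1(h)|}\big)\le K\|h\|^2.$$
One can take $K=Le^{2L}$ for densities, and $K=c_g^{-1}E\big((L+|\epsilon|)^2e^{2L(L+|\epsilon|)/c_g}\big)$ for regression. Put $Z_n(h)=n^{-1}\sum_iV_i(h)-\langle f,h\rangle$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ gives
$$E\big(e^{ynZ_n(h)}\big)\le\exp(nKy^2\|h\|^2/2),\qquad|y|\le1.\tag{5.1}$$

Take $\kappa\ge\max(2,4K)$ and set
$$\Xi=\max_{q\le n,\ h\in\mathcal N_q}\left(2Z_n(h-f)-\frac12\|h-f\|^2-\frac{3\kappa q}n\right).$$
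By (5.1) with $y=2/\kappa$, we have $E(e^{n\Xi/\kappa})\le\sum_{q\ge1}e^{2q}e^{-3q}<1$. Hence $E(\Xi)\le0$.

Up to a term independent of $(q,h)$, the criterion (3.1) equals $\|h-f\|^2-2Z_n(h-f)+3\kappa q/n$. At its minimizer, this expression is at least $\frac12\|\tilde f-f\|^2-\Xi$. Therefore, for all $q\le n$ and $h\in\mathcal N_q$,
$$E(\|\tilde f-f\|^2)\le2\|h-f\|^2+6\kappa q/n.$$
Choose $q=\lceil C'n\rho\rceil$ with $C'$ large. By hypothesis, for large $n$ the class $\mathcal F_\theta(R)$ is part of the union defining $\mathcal N_{q,R}$. By maximality, some $h\in\mathcal N_{q,R}$ satisfies $\|h-f\|^2\le q/n$. □

**Proposition 5.2.** *Suppose that, for large $n$, there are a level $k$, integers $1\le d\le N/4$, and functions $h_G\in W_k$ indexed by the $d$-element subsets $G$ of an $N$-element set, such that*

**(a)** *$\|h_G\|_\infty\le C$, $\|h_G\|^2\le C\rho$ and $\|h_G-h_{G'}\|^2\ge c\rho\,|G\triangle G'|/d$;*

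**(b)** *$2^{k\theta}\rho\le C$, and each $h_G$ has at most $C\rho^{-1/(2s)}$ nonzero wavelet coefficients;*

**(c)** *$d\ln(N/d)\ge cn\rho$.*

*Then $\mathcal R_n\gtrsim\rho$.*

**Proof:** Let $f_G=1+c_0h_G$, where $c_0>0$ is a small constant. Since $h_G$ is bounded and orthogonal to $1$, the function $f_G$ is a density bounded by $L$. The first inequality in (2.3) follows from (a) and (b). The number of wavelet coefficients of $f_G$ of modulus at least $t$ is at most
$$C\min\big(\rho^{-1/(2s)},\,c_0^2\rho t^{-2}\big)\le C\rho^{-\theta/(2s)}(c_0^2\rho t^{-2})^{1-\theta}=C(c_0/t)^r,$$
because $\theta/(2s)=1-\theta$. So $f_G\in\mathcal F_\theta(R)$ for small $c_0$.

By Lemma A.1 and (c), at least $\exp(cn\rho)$ of these functions are at mutual squared distances at least $cc_0^2\rho$. The Kullback divergence of the sample law under $f_G$ from the law under $f=1$ is at most $nc_0^2\|h_G\|^2$ for densities, and at most $C_gnc_0^2\|h_G\|^2/2$ for regression. Both are at most $Cc_0^2n\rho$. Lemma A.2 gives the result for small $c_0$. □

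**Notation for the entropy bounds.** For small $\rho>0$, define
$$\lambda=\rho^{1/(2\theta)},\qquad M=\lambda^{-r}=\rho^{-1/(2s)}=\rho/\lambda^2,\qquad k_1=\lfloor2\log_2(1/\lambda)\rfloor.\tag{5.2}$$
By (2.3), the levels above $k_1$ contribute at most $R^2\rho$ to $\|f\|^2$. The range of $\langle f,1\rangle$ can be cut into $C\rho^{-1/2}$ intervals of length $\sqrt\rho$, and this factor is negligible in all the counts below. It is therefore enough to partition the vectors $\beta=(\beta_{k,\ell})_{k\le k_1}$.

If a vector $b$ satisfies $\#\{i;\ |b_i|\ge t\}\le Ct^{-r}$ for all $t>0$, then
$$\sum_i\min(|b_i|,\lambda)^2\le C\int_0^\lambda t^{1-r}dt\le C\rho.\tag{5.3}$$

**Proof of Theorem 3.1:**

**(i)** Round each coordinate of $\beta$ towards zero to a multiple of $\lambda$. By (5.3), the squared error is at most $C\rho$. The rounded vector has at most $CM$ nonzero entries among $C\lambda^{-2}$ positions, and each entry has at most $C/\lambda$ possible values. So there are at most $\exp(CM\ln(1/\lambda))$ rounded vectors. For $\rho=(\ln n/n)^\theta$ we have $M\ln(1/\lambda)\asymp n\rho$, and Proposition 5.1 applies.

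**(ii)** Condition (C$_\delta$) is invariant under rotations. Thus the vectors $(\psi_{k,\ell}(x))_\ell$ lie in the convex hull of a set $T$ of at most $\exp(C2^{\delta k})$ vectors of norm at most $C2^{k/2}$. Fix $G\subset\mathcal J_k$. For independent uniform signs $\omega_\ell$, Hoeffding's inequality gives
$$P\left(\max_{t\in T}\Big|\sum_{\ell\in G}\omega_\ell t_\ell\Big|>y\right)\le2|T|\exp(-cy^22^{-k}).$$
We can therefore choose signs, depending on $G$, such that
$$\Big\|\sum_{\ell\in G}\omega_\ell\psi_{k,\ell}\Big\|_\infty\le C2^{(1+\delta)k/2}.$$

For a small amplitude $\alpha$, choose $k$ with $2^k\asymp\alpha^{-2/(1+\delta)}$. Put $N=|\mathcal J_k|$ and $h_G=\alpha\sum_{\ell\in G}\omega_\ell\psi_{k,\ell}$. Condition (a) of Proposition 5.2 holds whenever $\rho\asymp d\alpha^2$.

If $\theta>\delta/(1+\delta)$, take $\alpha^2=\ln n/n$, $d=\lceil\alpha^{-r}\rceil$ and $\rho=\alpha^{2\theta}$. Condition (b) holds because $2^k\lesssim\alpha^{-2}$ and $d\asymp\rho^{-1/(2s)}$. Since $r<2/(1+\delta)$, we have $d\ln(N/d)\asymp d\ln n\asymp n\rho$, which is (c).

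If $\theta\le\delta/(1+\delta)$, take $\alpha^2=1/n$, $d=\lfloor N/4\rfloor$ and $\rho=n^{-\delta/(1+\delta)}\asymp2^{-\delta k}$. Condition (b) holds because $\theta\le2s\le\delta$, and (c) holds because $d\asymp n\rho$.

Proposition 5.2 and part (i) give the assertion.

**(iii)** Put $d_k=2^{\lceil\delta k\rceil}$. From disjoint finite groups of the Gaussian variables $\xi_j$, construct independent variables $Q_k$ and $U_k$, $k\ge0$. Here $Q_k$ is uniform on $[2^k/d_k]$, and $U_k$ is uniform on the unit sphere of $\mathbb R^{d_k}$. Place at level $k$ the $2^k$ functions
$$e_{k,b,i}=2^{k/2}\,\mathbb I_{\{Q_k=b\}}\,U_{k,i},\qquad b\in[2^k/d_k],\ i\in[d_k].$$
Together with $e_0=1$, they form an orthonormal system.

We now complete this system. Bounded functions of finitely many $\xi_j$ are dense in $H$. Each is orthogonal to all but finitely many $e_{k,b,i}$, so its projection on the orthogonal complement of the system is bounded. The Gram–Schmidt procedure thus gives an orthonormal basis $v_1,v_2,\dots$ of this complement consisting of bounded functions. Choose integers $l_1<l_2<\cdots$ with $\sup|v_j|\le l_j$, and add $v_j$ to level $l_j$.

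The sum in (2.2) is at most $2^k+k^2$. A $1/2$-net of the sphere for each $b$, combined with the values $\pm k$ for the added coordinate, gives (C$_\delta$).

To obtain nodes, choose distinct points $\zeta_{k,\ell},\eta_{k,\ell}$ and redefine the functions at these points by $e_j(\zeta_{k,\ell})=e_j(\eta_{k,\ell})=\mathbb I_{\{j=\ell\}}$. This change on a countable null set preserves (2.2) and (C$_\delta$), and makes the matrices (2.1) identities. The basis is admissible, and its wavelets are the $e_j$ themselves.

Write $f\in\mathcal F_\theta(R)$ as
$$f=\langle f,1\rangle+\sum_kh_k+v,\qquad h_k=\sum_{b,i}a_{k,b,i}e_{k,b,i},\qquad v=\sum_j\langle f,v_j\rangle v_j.$$
By (2.3), $\|v\|_\infty\le R\sum_jl_j2^{-l_j\theta/2}\le C$. The conditional expectation of $f-v$ given $(Q_k,U_k)$ is $\langle f,1\rangle+h_k$. Hence
$$2^k\max_b\sum_ia_{k,b,i}^2=\|h_k\|_\infty^2\le C.$$
Summing over $b$ gives $\|h_k\|^2\le C/d_k\le C2^{-\delta k}$.

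Keep $e_0$, the $e_{k,b,i}$ with $2^k\le n^{1/(1+\delta)}$, and the $O(\ln n)$ functions $v_j$ with $2^{l_j\theta}\le n$. Estimate their coefficients by the empirical means of the $V_i$, each of which has variance at most $C/n$. The squared bias and the total variance are both $O(n^{-\delta/(1+\delta)})$. Part (ii) gives the matching lower bound. □

The next two propositions concern $\mathcal B_{\gamma,\tau}$. We write $a_A=\langle f,w_A\rangle$.

**Proposition 5.3.** *There is a constant $C_0$ such that $\sum_{j\ge1}|a_{\{j\}}|\le C_0$ for all $f\in\mathcal F_\theta(R)$.*

**Proof:** The sets $A$ with $|A|\ge2$ and $\max A=m+1$ belong to the active level $k$ with $m_k=m$. Since $k\ge m$, the sum of $a_A^2$ over these sets is at most $R^22^{-m\theta}$.

Fix $t\in(0,1)$ with $1+t^2<2^\theta$, and choose signs $\omega_j$ with $\omega_ja_{\{j\}}=|a_{\{j\}}|$. The Riesz product $\Pi=\prod_{j\le p}(1+t\omega_j\sigma_j)$ is nonnegative and has integral one. So $|\langle f,\Pi\rangle|\le L$. Expanding it and applying the Cauchy–Schwarz inequality for each value of $\max A$, we get
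$$t\sum_{j\le p}|a_{\{j\}}|\le2L+\sum_{|A|\ge2}t^{|A|}|a_A|\le2L+Rt\sum_{m\ge1}\big(2^{-\theta}(1+t^2)\big)^{m/2}.$$
The series converges, and $p$ is arbitrary. □

**Proposition 5.4.** *Let $\theta\le1/2$, let $\rho$ be small, and let $M$ be given by (5.2). Put $\mathcal H(\rho)=\rho^{-1}\ln(1/\rho)$ if $\theta<1/2$, and $\mathcal H(\rho)=\rho^{-1}$ if $\theta=1/2$. Then $\mathcal F_\theta(R)$ can be partitioned into at most*
$$\exp\big(C\mathcal H(\rho)+CM^\gamma(\ln M)^\tau\big)$$
*sets of diameter at most $C\sqrt\rho$.*

**Proof:** All vectors are indexed by the pairs $(k,u)$ with $k\le k_1$, and $|\cdot|_p$ denotes the $\ell_p$ norm. By (2.5), $\beta=\beta'+\beta''$, where
$$\beta'_{k,u}=2^{-k/2}\sum_{B\subset[m_k]}a_{\pi_k^{-1}(B)}u_B,\qquad\beta''_{k,u}=2^{-k/2}\sum_{B\subset[k],\ B\not\subset[m_k]}a_{\pi_k^{-1}(B)}u_B.$$
The entry $\beta'_{k,u}$ depends on $u$ only through $u_1,\dots,u_{m_k}$. Every set $\pi_k^{-1}(B)$ in the second sum is a singleton. By Proposition 5.3, $\beta''$ is thus a linear combination of vectors $v_{k,B}$ whose coefficients have absolute sum at most $C_0$. Here $v_{k,B}$ has entries $2^{-k/2}u_B$ at level $k$ and vanishes elsewhere, so
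$$|v_{k,B}|_2=1,\qquad|v_{k,B}|_4^4=2^{-k}.$$

For two functions in the class, let $\Delta$, $\Delta'$ and $\Delta''$ be the differences of their vectors $\beta$, $\beta'$ and $\beta''$.

*Step 1: the main effects.* We partition the class into at most $\exp(C\mathcal H(\rho))$ cells such that any two functions in a cell satisfy
$$\sum_{k,u}|\Delta''_{k,u}|^2\,\mathbb I_{\{|\Delta''_{k,u}|\ge\lambda/2\}}\le C\rho.\tag{5.4}$$

Suppose first that $\theta<1/2$. Apply Lemma A.3 to $\beta''/C_0$, with $p=2$ and $q=\lceil1/\rho\rceil$. There are at most $2\lambda^{-2}$ vectors $v_{k,B}$, hence at most $\exp(C\mathcal H(\rho))$ approximants. Two functions with the same approximant satisfy $|\Delta''|_2^2\le C\rho$, which implies (5.4).

Now suppose that $\theta=1/2$. Then $\rho=\lambda=1/M$, and $x_k:=2^k/M\le M$ for $k\le k_1$. Apply Lemma A.3 to each level of $\beta''/C_0$ separately, with $p=4$ and
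$$q_k=\lceil Mx_k^{-1/4}\rceil\ \text{ if }x_k\ge1,\qquad q_k=\lceil M/x_k\rceil\ \text{ if }x_k<1.$$
Since $x_k$ is a geometric sequence, two functions with the same approximants at all levels satisfy
$$|\Delta''|_4^4\le C\sum_k\frac1{2^kq_k^2}\le\frac C{M^3}\left(\sum_{x_k\ge1}x_k^{-1/2}+\sum_{x_k<1}x_k\right)\le C\lambda^3.$$
The left side of (5.4) is at most $4\lambda^{-2}|\Delta''|_4^4\le C\rho$.

To count the cells, use $\ln\binom{a+b}{a}\le a\ln(e+eb/a)$. Take $a=q_k$ when $x_k\ge1$, and $a=2^{k+1}$ otherwise. This gives
$$\sum_k\ln\binom{2^{k+1}+q_k}{q_k}\le CM\left(\sum_{x_k\ge1}x_k^{-1/4}\ln(ex_k)+\sum_{x_k<1}x_k\ln(e/x_k)\right)\le CM.$$
As $M=\mathcal H(\rho)$, Step 1 is complete.

*Step 2: rounding inside a cell.* Fix a cell and a reference function in it. For any $f$ in the cell, form $\Delta$, $\Delta'$ and $\Delta''$ relative to this function. By (2.3),
$$\#\{(k,u);\ |\Delta_{k,u}|\ge t\}\le Ct^{-r},\qquad t>0.\tag{5.5}$$
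Let $z$ be the integer vector obtained by rounding $\Delta'/\lambda$ towards zero.

At each coordinate, $|\Delta-\lambda z|\le\lambda+|\Delta''|$. If $|\Delta''|\ge\lambda/2$, this is at most $3|\Delta''|$. Otherwise it is at most $3\lambda/2$, and either $z=0$ or $|\Delta|\ge\lambda/2$. In both of these subcases, $|\Delta-\lambda z|\le3\min(|\Delta|,\lambda)$. By (5.3), (5.4) and (5.5),
$$|\Delta-\lambda z|_2^2\le C\rho.$$
So the functions of the cell that share a value of $z$ form a set of the required diameter.

*Step 3: counting the vectors $z$.* For each integer $i\ge1$, (5.4), (5.5) and $r\ge1$ give
$$\#\{|z|\ge i\}\le\#\{|\Delta|\ge i\lambda/2\}+\#\{|\Delta''|\ge i\lambda/2\}\le\frac{CM}{i^r}+\frac{C\rho}{i^2\lambda^2}\le\frac{CM}i.$$
Multiplying by $\sqrt i-\sqrt{i-1}$ and summing over $i$, we obtain
$$\sum_{k,u}|z_{k,u}|^{1/2}\le C_1M.\tag{5.6}$$

At level $k$, the vector $z$ is given by $D_k$ integers, each repeated $2^k/D_k$ times. Fix $y>0$, and sum $\exp\big(y(C_1M-\sum|z_{k,u}|^{1/2})\big)$ over all integer vectors of this form. The number of those satisfying (5.6) is at most this sum, which equals
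$$e^{C_1yM}\prod_{k\le k_1}F(y2^k/D_k)^{D_k},\qquad F(x)=\sum_{i\in\mathbb Z}e^{-x\sqrt{|i|}}.\tag{5.7}$$
We have $F(x)\le1+4/x^2$ for $x>0$, and $F(x)\le1+Ce^{-x}$ for $x\ge1$. Take
$$k_0=\lfloor\log_2M\rfloor,\qquad y=\max_{k_0\le k\le k_1}(1+k-k_0)D_k2^{-k}.$$

For $k\ge k_0$, we have $y2^k/D_k\ge1+k-k_0$ and $D_k\le2^{k-k_0}D_{k_0}$. For $k<k_0$, we have $y2^k/D_k\ge2^{k-k_0}$ and, by (2.4), $D_k\le C2^{-\gamma(k_0-k)/2}D_{k_0}$. The logarithm of (5.7) is therefore at most
$$C_1yM+CD_{k_0}\left(\sum_{j\ge0}(2/e)^j+\sum_{j\ge1}j2^{-\gamma j/2}\right)\le CyM,$$
where we used $D_{k_0}\le yM$.

If $\gamma<1$, then (2.4) gives
$$D_{k_0+j}2^{-k_0-j}\le C(1+j)^{|\tau|}2^{-(1-\gamma)j}D_{k_0}2^{-k_0},\qquad j\ge0,$$
so $y\le CD_{k_0}2^{-k_0}$. If $\gamma=1$, then $k_0\asymp k_1\asymp\ln M$, so $y\le C(\ln M)^{1+\tau'}=C(\ln M)^\tau$. In both cases $yM\le CM^\gamma(\ln M)^\tau$. □

**Proof of Theorem 3.2:**

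**(i)** For $\theta\ge1/2$, use Theorem 3.1(ii) with $\delta=1$. For $\theta<1/2$, take
$$\rho=(\ln n/n)^{1/2},\qquad d=\lceil1/\rho\rceil,\qquad N=|\mathcal J_k|\asymp\rho^{-1/(2s)},\qquad h_G=\rho\sum_{j\in G}e_j,$$
with $G\subset\mathcal J_k$. Condition (a) of Proposition 5.2 follows from (U). Condition (b) holds because $h_G$ has at most $N$ nonzero wavelet coefficients and $2^{k\theta}\rho\asymp\rho^\theta$. Since $2s<1$, we have $d\ln(N/d)\asymp\rho^{-1}\ln n=n\rho$, which is (c).

**(ii)** Put $\rho_n^*=((\ln n)^\tau/n)^{2s/(2s+\gamma)}$. The restrictions on $(\gamma,\tau)$ give $\rho_n^*\lesssim(\ln n/n)^\theta$. So the case $\theta>1/2$ follows from Theorem 3.1, and we assume $\theta\le1/2$.

*Upper bound.* Take $\rho=\varphi_n+\rho_n^*$, so that $\ln M\asymp\ln n$. The inequality $\rho\ge\varphi_n$ gives $\mathcal H(\rho)\lesssim n\rho$. The inequality $\rho\ge\rho_n^*$ gives $M^\gamma(\ln M)^\tau\lesssim n\rho$. Now apply Propositions 5.4 and 5.1.

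*Lower bound.* By (i), it remains to show that $\mathcal R_n\gtrsim\rho$ for $\rho=\rho_n^*$. With $M=\rho^{-1/(2s)}$, we have $n\rho\asymp M^\gamma(\ln M)^\tau$. Choose an active level $k$ with $2^k\ge16M$ and
$$2^k\asymp M\ \text{ if }\gamma<1,\qquad2^k\asymp M^{1+s}\ \text{ if }\gamma=1.$$
Put $m=m_k$, $N=2^{m-1}$ and $d=\lceil MD_k2^{-k}\rceil$. Then $d\to\infty$, and $d\le N/4$ for large $n$. For $G\subset\{-1,1\}^{m-1}$ with $|G|=d$, define
$$h_G=(2^k\rho/M)^{1/2}\,\sigma_m\sigma_{m+1}\,\mathbb I_{\{(\sigma_1,\dots,\sigma_{m-1})\in G\}}.$$
Its Walsh expansion involves only subsets of $[m+1]$ containing both $m$ and $m+1$. Hence $h_G\in W_k$.

Since $2^k\rho/M\lesssim M^{-s}$, these functions are uniformly bounded. Each point of $G$ contributes $2^k\rho/(MN)\asymp\rho/d$ to the squared norm. This gives (a).

By (2.5), the level-$k$ coefficients of $h_G$ are $2^{-k/2}h_G(\eta_{k,u})$. They are nonzero for exactly $d2^k/N\asymp M$ values of $u$. Moreover, $2^{k\theta}\rho\lesssim M^{(1+s)\theta-2s}\le1$. This gives (b).

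If $\gamma<1$, then $d\asymp M^\gamma(\ln M)^\tau$. If $\gamma=1$, then $d\asymp M(\ln M)^{\tau-1}$ and $\ln(N/d)\asymp\ln M$. So (c) holds in both cases, and Proposition 5.2 applies. □

**Proof of Corollary 3.1:** Necessity follows from Theorems 3.1(i) and 3.2(i). Conversely, the stated inequalities imply $\theta\le a<1$, with $b\le\theta$ if $a=\theta$. Thus $\gamma=2s(1-a)/a$ lies in $(0,1]$, and $\tau=b/a\le1$ if $\gamma=1$. For these parameters, $\rho_n^*=n^{-a}(\ln n)^b\gtrsim\varphi_n$. Apply Theorem 3.2(ii). □

**Proof of Theorem 3.3:** Choose one set $A_k\in\mathcal J_k$ at each level, and put
$$f=1+c_0\sum_{k\ge0}2^{-ks}w_{A_k}.$$
By (2.5) and the identity $s+1/2=1/r$, all $2^k$ coefficients of level $k$ have modulus $b_k=c_02^{-k/r}$. At most $2(c_0/t)^r$ coefficients have modulus at least $t$. Since $2s\ge\theta$, the levels $k\ge m$ contribute at most $Cc_0^22^{-m\theta}$ to $\|f\|^2$. For small $c_0$, the function $f$ is therefore a density in $\mathcal F_\theta(R)$ with $f\ge1/2$.

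In both models and for large $k$, the variance of $V_1(\psi_{k,u})$ lies between two positive constants. Since $\|\psi_{k,u}\|_\infty\le2^{k/2}$, its third absolute central moment is at most $C2^{k/2}$.

Choose $k$ with $2^k\asymp n^{1-\theta}$, so that $b_k\asymp n^{-1/2}$. Lemma A.4 gives, for large $n$ and all $u$,
$$P(\hat\beta_{k,u}\beta_{k,u}<0)\ge\Phi(-C)-Cn^{-\theta/2}\ge c.$$
On this event, a sign-preserving estimator makes an error of at least $b_k$ in this coefficient. Its risk is thus at least $c2^kb_k^2\asymp n^{-\theta}$.

For hard thresholding, take instead the first level with $b_k\le(\kappa'/2)\sqrt{\ln n/n}$. By Chebyshev's inequality, each coefficient of this level is kept with probability at most $C/\ln n$. The risk is then at least $c2^kb_k^2\asymp(\ln n/n)^\theta$. □

## APPENDIX

We collect the standard results used above.

**Lemma A.1** ([11, Lemma 4.10]). *Let $1\le d\le N/4$ be integers. An $N$-element set has a family of at least $\exp(0.2\,d\ln(N/d))$ subsets of size $d$ whose pairwise symmetric differences have more than $d/2$ elements.*

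**Lemma A.2** (Fano's inequality; see [11] or [20]). *Let $f_1,\dots,f_J$, $J\ge2$, be at mutual distances at least $2\varepsilon$, and let $P_1,\dots,P_J$ be the corresponding sample laws. Suppose that, for some probability $P_0$, all Kullback divergences $\mathrm{KL}(P_j,P_0)$ are at most $\chi$. Then every estimator satisfies*
$$\max_jE_j(\|\check f-f_j\|^2)\ge\varepsilon^2\left(1-\frac{\chi+\ln2}{\ln J}\right).$$

**Lemma A.3** (Maurey; see [14]). *Let $p\in\{2,4\}$, let $q\ge1$ be an integer, and let $v_1,\dots,v_N$ be real vectors. If $b=\sum_ia_iv_i$ with $\sum_i|a_i|\le1$, there is an average $\bar b$ of $q$ vectors from $\{\pm v_i\}$, repetitions allowed, such that*
$$|b-\bar b|_p\le3q^{-1/2}\max_i|v_i|_p.$$
*There are at most $\binom{2N+q}{q}$ such averages.*

Indeed, average $q$ i.i.d. random elements of $\{\pm v_i\}$ with mean $b$. In each coordinate, use that i.i.d. centered variables satisfy $E(\sum_jZ_j)^2=qE(Z_1^2)$ and $E(\sum_jZ_j)^4\le3q^2E(Z_1^4)$.

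**Lemma A.4** (Berry–Esseen; see [13]). *Let $Z_1,\dots,Z_n$ be i.i.d. centered variables with variance $v^2>0$. Then, for an absolute constant $C$,*
$$\sup_x\left|P\Big(\sum_{i=1}^nZ_i<xv\sqrt n\Big)-\Phi(x)\right|\le\frac{C\,E(|Z_1|^3)}{v^3\sqrt n}.$$
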